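# Count the Projections: A Short Convergence Proof for the Half-Space Stochastic Projected Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Half-Space Stochastic Projected Gradient method (HSPG) is the optimizer of the Only-Train-Once pruning framework of Chen et al. Its published convergence proof uses seven lemmas, mostly to keep the iterates near a minimizer. We give a self-contained proof with one lemma. It rests on two observations: *(i)* if a long step would project no group to zero, then a short step decreases a smoothed objective in expectation, up to a summable error; and *(ii)* each group is projected at most once, so rare long steps make the cost of all other iterations finite. The conclusion holds with probability one, from any starting point and without convexity. As in the original proof, stationarity is measured on the nonzero groups. We show that the statement becomes false if the zero groups are included, and that local convexity restores it.

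## 1 Introduction

Structured pruning removes whole groups of parameters from a neural network. Only-Train-Once [1] finds these groups during training by solving

$$
\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+\lambda r(x),\qquad f:=\frac1N\sum_{i=1}^N f_i,\qquad r(x):=\sum_{g\in\mathcal G}\|[x]_g\|,
$$

where $\lambda>0$ and $\mathcal G$ partitions the coordinates into $m$ groups. After an initialization stage, HSPG takes stochastic gradient steps on the nonzero groups and permanently sets to zero any group that leaves a certain half-space.

The main theorem of [1] (Theorem 1, Appendix B.4) concerns this second stage. Suppose that an iterate $x_K$ is close to a global minimizer, and let $\tau\in(0,1)$. The theorem asserts that there are step sizes $\alpha_k=O(1/(k-K))$ and mini-batch sizes $|\mathcal B_k|=O(k-K)$ for which

$$
\liminf_{k\to\infty}\ \mathbb E\,\|\nabla\psi_{\mathcal B_k}(x_k)\|=0 \tag{1}
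$$

with probability at least $1-\tau$.

The original argument requires *(i)* a sufficient decrease inequality for $\psi$, *(ii)* three lemmas on the support of the minimizer, and *(iii)* three lemmas that confine the iterates to a ball. Part *(i)* also has a gap: it bounds the convex function $r$ from above by its tangent. The gap matters because a group can tend to zero without ever being projected, and the curvature of $r$ is then unbounded. For the same reason, one cannot simply wait until the support stops changing and quote the theory of smooth gradient descent.

This paper makes three contributions.

- **One-Lemma Proof.** We derive (1) from a one-step inequality and the fact that there are at most $m$ projections. The proof, which is all in Section 4, needs no localization, support recovery or concentration estimate.
- **Fewer Hypotheses.** The failure probability is zero. The starting point and the half-space parameter $\epsilon\in[0,1)$ are arbitrary.
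- **Scope of the Statement.** The gradient in (1) is taken on the nonzero groups. These are the only entries that the algorithm uses, and they include all those that the proof in [1] estimates. Section 5 shows that (1) is false for full subgradients under the hypotheses of [1]. Appendix A proves that stronger version under local convexity.

## 2 Related Work

The analysis in [1] descends from those of the orthant-based method OBProx-SG [2] and the first version of HSPG [3]. Their corresponding theorems assume local convexity and measure stationarity by the proximal gradient mapping. In [2] the groups are singletons, so the regularizer is linear on each orthant face and the curvature problem does not arise. Later work changes the algorithm. AdaHSPG+ [4] obtains stronger guarantees through variance reduction and adaptive support prediction, and DHSPG [5] uses group-dependent regularization. We know of no other proof of the theorem of [1] itself.

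Several of our ingredients are standard. Telescoping a descent inequality is the usual analysis of stochastic gradient descent [6], and $\sqrt{\|y\|^2+\mu^2}$ is a classical smoothing of the norm [7]. Davis and Drusvyatskiy [8] use a smooth surrogate, the Moreau envelope, as a potential for an unsmoothed subgradient method. Zhang and Cutkosky [9] randomize step sizes in nonsmooth optimization, through a different mechanism. Oscillating subgradient sequences are studied in [10], and [11] builds a counterexample from a two-cycle of rescaled iterates, as our Example 2 does. What we add is the use of the half-space test at a *longer* step to bound the smoothing error, together with the count of projections that controls how often this bound is unavailable.

## 3 HSPG

**Half-Space Step.** For a mini-batch $\mathcal B\subseteq\{1,\dots,N\}$, let $f_{\mathcal B}$ be the average of the $f_i$ with $i\in\mathcal B$. Define the gradient on the nonzero groups by

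$$
[\nabla\psi_{\mathcal B}(x)]_g:=\begin{cases}[\nabla f_{\mathcal B}(x)]_g+\lambda [x]_g/\|[x]_g\| & \text{if }[x]_g\ne0,\\ 0&\text{if }[x]_g=0.\end{cases}
$$

Write $\nabla\psi$ for the full-batch version and $\nu_k:=\nabla\psi_{\mathcal B_k}(x_k)$. The update of [1, Algorithm 2] is

$$
[x_{k+1}]_g=\begin{cases}0&\text{if }\ \alpha_k[x_k]_g^\top[\nu_k]_g>(1-\epsilon)\|[x_k]_g\|^2,\\ [x_k-\alpha_k\nu_k]_g&\text{otherwise.}\end{cases}\tag{2}
$$

In the first case we say that $g$ is *projected*. Only a nonzero group can be projected, and a zero group stays zero. We condition on the run up to iteration $K$, so that $x_K$ is fixed.

**Assumption 1.**

- **(A1-1).** $f$ is bounded below and $\nabla f$ is $L$-Lipschitz.
- **(A1-2).** There is a constant $G$ with $\|\nabla f_i(x)\|\le G$ for all $i$ and $x$.
- **(A1-3).** The mini-batches are independent, each uniform among the subsets of its prescribed size.

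These conditions hold in the setting of [1]. For (A1-2), apply its bound $\mathbb E\|\nabla\psi_{\mathcal B}(x)\|^2\le M^2$ to batches of size one. This gives $\|\nabla f_i(x)\|\le\sqrt N M+\lambda\sqrt m$ wherever all groups are nonzero, and hence everywhere by continuity.

Put $D:=G+\lambda\sqrt m$. Then $\|\nu_k\|\le D$ and $\|\nabla\psi(x_k)\|\le D$.

**Step Sizes.** Fix $c\in(0,1]$. For $k\ge K$ and $t:=k-K+3$, define a short step, a long step and a smoothing radius:

$$
a_k:=\frac{c}{t\log t},\qquad b_k:=\frac ct,\qquad \mu_k:=\sqrt{a_kb_k}.
$$

We have $a_k<b_k<1$, $\sum a_k=\infty$ and $\sum b_k^2<\infty$. The radius $\mu_k$ decreases, and

$$
\eta_k:=\frac{a_k\mu_k}{b_k}=\frac{a_k^2}{\mu_k}=\frac{c}{t(\log t)^{3/2}}
$$

is summable.

## 4 Convergence Analysis of HSPG

### 4.1 Sufficient Decrease of a Smoothed Objective

The following potential appears only in the analysis:

$$
\Phi_k(x):=f(x)+\lambda\sum_{g\in\mathcal G}\sqrt{\|[x]_g\|^2+\mu_k^2},\qquad V_k:=\Phi_k(x_k).
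$$

Each $\Phi_k$ is $D$-Lipschitz, and $\psi\le\Phi_{k+1}\le\Phi_k$.

Suppose that $\alpha_k\in\{a_k,b_k\}$. Let $H_k$ be the event that the long step *is taken*. Let $E_k$ be the event that the long step *would project* a group, that is, some $g$ satisfies the inequality in (2) with $b_k$ in place of $\alpha_k$.

**Lemma 1.** *Under Assumption 1, there is a constant $C$ such that every run satisfies, for all $k\ge K$,*

$$
V_{k+1}\le V_k-a_k\nabla\psi(x_k)^\top\nu_k+Ce_k,\qquad e_k:=\eta_k+a_k\mathbf 1_{E_k}+b_k\mathbf 1_{H_k}.\tag{3}
$$

*Proof.* Since $V_{k+1}\le\Phi_k(x_{k+1})$, it suffices to bound the latter.

**Neither event occurs.** The long step would project no group, so neither does the short one, and $x_{k+1}=x_k-a_k\nu_k$. Consider a nonzero group, and write $y=[x_k]_g$, $v=[\nu_k]_g$ and $\rho=\sqrt{\|y\|^2+\mu_k^2}$. Because $E_k$ fails, $y^\top v\le\|y\|^2/b_k$. Also

$$
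0\le\frac1{\|y\|}-\frac1\rho=\frac{\rho-\|y\|}{\rho\|y\|}\le\frac{\mu_k}{\|y\|^2},
\qquad\text{so}\qquad
\frac{y^\top v}{\|y\|}-\frac{y^\top v}{\rho}\le\frac{\mu_k}{b_k}.
$$

Using $\sqrt s\le\rho+(s-\rho^2)/(2\rho)$ and $\rho\ge\mu_k$, we obtain

$$
\sqrt{\|y-a_kv\|^2+\mu_k^2}-\rho
\le-a_k\frac{y^\top v}{\rho}+\frac{a_k^2\|v\|^2}{2\mu_k}
\le-a_k\frac{y^\top v}{\|y\|}+\eta_k\Big(1+\frac{\|v\|^2}2\Big).
$$

Multiply by $\lambda$, sum over the nonzero groups, and add the smoothness bound

$$
f(x_{k+1})-f(x_k)\le-a_k\nabla f(x_k)^\top\nu_k+\tfrac12LD^2a_k^2 .
$$

Since $\nu_k$ vanishes on the zero groups, the linear terms add up to $-a_k\nabla\psi(x_k)^\top\nu_k$. Since $a_k^2\le\eta_k$, (3) holds for any $C\ge\lambda m+(\lambda+L)D^2/2$.

**At least one event occurs.** Now $\alpha_k\le e_k$. By (2) and Cauchy–Schwarz, a projected group has $(1-\epsilon)\|[x_k]_g\|<\alpha_k\|[\nu_k]_g\|$. Hence $\|x_{k+1}-x_k\|\le\alpha_kD/(1-\epsilon)$, and

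$$
\Phi_k(x_{k+1})-V_k+a_k\nabla\psi(x_k)^\top\nu_k\le\frac{\alpha_kD^2}{1-\epsilon}+a_kD^2\le\frac{2D^2}{1-\epsilon}\,e_k.\qquad\blacksquare
$$

### 4.2 Convergence of the Half-Space Step

**Theorem 1.** *Under Assumption 1, let $x_K\in\mathbb R^n$, $\epsilon\in[0,1)$ and $c\in(0,1]$ be arbitrary, and let $|\mathcal B_k|=\min\{N,k-K+1\}$. There is a deterministic sequence $\alpha_k\in\{a_k,b_k\}$ such that*

$$
\liminf_{k\to\infty}\ \mathbb E\,\|\nabla\psi_{\mathcal B_k}(x_k)\|=0 .
$$

*This holds if $\mathbb E$ averages over the whole run, and it holds with probability one if $\mathbb E$ averages over $\mathcal B_k$ alone. Moreover, with probability one a subsequence of $\{x_k\}$ converges to a point $\bar x$ with $\nabla\psi(\bar x)=0$.*

*Proof.* We draw the schedule at random and then fix a good draw.

**Counting the projections.** Independently for each $k$, and independently of the mini-batches, take $\alpha_k=b_k$ with probability $a_k$ and $\alpha_k=a_k$ otherwise. The event $E_k$ depends only on $x_k$ and $\mathcal B_k$, so it is independent of $H_k$. Whenever both occur, a nonzero group becomes zero forever. Therefore

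$$
\sum_k a_k\,\mathbb P(E_k)=\mathbb E\sum_k\mathbf 1_{E_k\cap H_k}\le m,
\qquad\text{and so}\qquad
\sum_k\mathbb E\,e_k\le\sum_k\eta_k+m+\sum_ka_kb_k<\infty .
$$

**Telescoping.** By (A1-3), $\mathbb E[\nu_k\mid x_k]=\nabla\psi(x_k)$. Taking expectations in (3) and summing gives

$$
\sum_k a_k\,\mathbb E\|\nabla\psi(x_k)\|^2\le V_K-\inf f+C\sum_k\mathbb E\,e_k<\infty .
$$

**Fixing the schedule.** We have shown that $S:=\sum_k\big(e_k+a_k\|\nabla\psi(x_k)\|^2\big)$ has finite mean. By Tonelli's theorem, its mean over the mini-batches is finite for almost every schedule. Fix such a schedule. Since $\sum a_k=\infty$,

$$
\liminf_k\mathbb E\|\nabla\psi(x_k)\|^2=0,\qquad\text{and}\qquad\liminf_k\|\nabla\psi(x_k)\|=0\ \text{ almost surely}.\tag{4}
$$

For $k\ge K+N-1$ we have $\nu_k=\nabla\psi(x_k)$, so (4) gives both forms of the limit.

**Stationary limit point.** For these $k$, (3) gives $V_{k+1}\le V_k+Ce_k$. Thus $V_k$ is almost surely bounded. So is $x_k$, because $\lambda\|x_k\|\le V_k-\inf f$. By (4), along some subsequence $x_k\to\bar x$ and $\nabla\psi(x_k)\to0$. If $[\bar x]_g\ne0$, then $[\nabla\psi]_g$ is continuous at $\bar x$ and hence vanishes there. The other blocks vanish by definition. $\blacksquare$

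**Recovering Theorem 1 of [1].** Let $x^*$ be a global minimizer, and let $2\delta_1$ and $2\delta_2$ be the smallest and largest norms of its nonzero groups. The theorem of [1] assumes $\|x_K-x^*\|\le R/2$, with $R$ and $\epsilon$ in ranges that ensure $0<R<\delta_1$, $\epsilon<1$ and

$$
\bar\alpha:=\min\Big\{\frac{2(1-\epsilon)}L,\ \frac1L,\ \frac{2\delta_1-R-\epsilon(2\delta_2+R)}M\Big\}>0 .
$$

It requires the schedule to satisfy

$$
0<\alpha_k<\bar\alpha,\quad \sum\alpha_k=\infty,\quad\sum\alpha_k^2<\infty,\quad\alpha_k=O\Big(\frac1{(1+\sqrt\tau)(k-K)}\Big),\quad|\mathcal B_k|=O(k-K).
$$

Theorem 1 with $c=\min\{1,\bar\alpha\}/(1+\sqrt\tau)$ meets every requirement and gives (1) with probability one.

**Remarks.** *(i)* The proof of (4) works for all batch sizes. Passing from (4) to (1) needs only that the sampling variance tends to zero, so growing batches drawn with replacement also suffice.

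*(ii)* Almost every random schedule works. With full batches there is also an explicit one: take the long step exactly when $E_k$ occurs. This happens at most $m$ times, so (3) telescopes with no probability at all.

## 5 Examples

The proof does not use the following examples. They explain the form of the statement. In both, $\lambda=1$, $\epsilon=1/10$ and every $f_i$ equals $f$. We write $\partial\psi=\nabla f+\lambda\partial r$ for the full subdifferential.

**Example 1 (The Zero Groups Cannot Be Included).** Take two singleton groups. Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to $1$ on $[1,3]$, and set

$$
f(s,w)=-s\chi(s)+2\sin^2(2\pi s)(1+\sin w).
$$

This function and its first two derivatives are bounded. Since $\psi\ge0=\psi(2,0)$, the point $x^*=(2,0)$ is a global minimizer, with $\delta_1=\delta_2=1$. With $R=1/2$, the parameter restrictions of [1] evaluate to $R<1$ and $\epsilon<3/5$, and both hold.

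The point $x_K=(9/4,0)$ is at distance $R/2$ from $x^*$. One initialization step reaches it from $(9/4,w)$, for $0<w<1$, with step size $w/(1+2\cos w)$. We have $\nabla\psi(x_K)=0$, so the second stage never moves, whatever the schedule. Yet $\partial\psi(x_K)=\{0\}\times[1,3]$. Every full subgradient at every later iterate thus has norm at least $1$.

**Example 2 (The Schedule Must Be Chosen).** Take one group of size two and $f(x)=\frac12\|x-p\|^2$ with $p=(4/5,0)$. The unit vectors $u_k=(4/5,\,(-1)^k\,3/5)$ satisfy $u_k+u_{k+1}=2p$. For $k\ge1$, put $\alpha_k=1/(k+1)$ and $x_k=u_k/(2k)$. Then

$$
x_k-\alpha_k(x_k-p+u_k)=\frac{2p-u_k}{2(k+1)}=x_{k+1},\qquad\frac{x_{k+1}^\top x_k}{\|x_k\|^2}=\frac{7k}{25(k+1)}>\epsilon .
$$

So $\{x_k\}$ is a run of (2) with no projection. The second coordinate of $\nabla\psi(x_k)$ always exceeds $3/5$ in absolute value, so (1) fails for this schedule. The run also refutes [1, Lemma 1], which would force $\psi(x_k)\to-\infty$.

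To satisfy (A1-2), replace $f$ by the Huber function that agrees with it on $\|x-p\|\le2$. The run is unchanged.

## 6 Conclusion And Future Work

The convergence theorem for HSPG follows from one smoothed descent inequality and the irreversibility of projection. The argument uses the freedom to choose the step sizes that the theorem grants, and Example 2 shows that the usual summability conditions alone are not enough. We leave open whether a single explicit schedule, fixed in advance, works for all problems and starting points.

## Appendix A: Full Stationarity Under Local Convexity

This supplement is not needed for Theorem 1. It shows that the local convexity assumed in [2, 3] removes the obstruction of Example 1. The idea of confining the iterates to a ball comes from [1–3], and the final convergence step is the standard quasi-Fejér argument.

**Proposition 1.** *In Theorem 1, suppose also that $f$ is convex on $\mathcal X=\{x:\|x-x^*\|\le R\}$, where $0<R\le\delta_1$, and that $\|x_K-x^*\|\le R/2$. Let $\tau\in(0,1)$ and $c\le(1-\epsilon)\sqrt\tau R/(4D)$. With probability at least $1-\tau$, the whole sequence $\{x_k\}$ converges to a global minimizer and $\liminf_k\operatorname{dist}(0,\partial\psi(x_k))=0$.*

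*Proof.* If $x,z\in\mathcal X$ and $z$ vanishes on the zero groups of $x$, convexity gives

$$
\nabla\psi(x)^\top(x-z)\ge\psi(x)-\psi(z).\tag{5}
$$

**Staying in the ball.** Let $T$ be the first index $k\ge K$ with $x_k\notin\mathcal X$. For $K\le k<T$, every nonzero group of $x^*$ has $\|[x_k]_g\|\ge R>\alpha_kD/(1-\epsilon)$, so it is neither zero nor projected. Projection therefore cannot increase the distance to $x^*$. By (5),

$$
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2+\alpha_k^2D^2+\xi_k,\qquad \xi_k:=2\alpha_k(\nabla\psi(x_k)-\nu_k)^\top(x_k-x^*)\mathbf 1_{k<T}.
$$

The $\xi_k$ are martingale differences with $\mathbb E\xi_k^2\le4\alpha_k^2D^2R^2$, and $D^2\sum\alpha_k^2\le D^2c^2\le\tau R^2/16$. If $T<\infty$, some partial sum of the $\xi_k$ exceeds $R^2/2$. Kolmogorov's maximal inequality for martingales gives

$$
\mathbb P(T<\infty)\le\frac{\sum_k\mathbb E\xi_k^2}{(R^2/2)^2}\le\tau .
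$$

**Convergence.** Suppose that $T=\infty$. The limit point $\bar x$ of Theorem 1 lies in $\mathcal X$, so $x^*$ vanishes on its zero groups. By (5), $\psi(\bar x)\le\psi(x^*)$, so $\bar x$ is a global minimizer.

For large $k$, no group is projected and $\nu_k=\nabla\psi(x_k)$. Since $\bar x$ vanishes on the zero groups of $x_k$, (5) gives

$$
\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2+\alpha_k^2D^2 .
$$

A subsequence tends to $\bar x$ and $\sum\alpha_k^2<\infty$, so $x_k\to\bar x$. Finally,

$$
\operatorname{dist}(0,\partial\psi(x_k))^2=\|\nabla\psi(x_k)\|^2+\sum_{g:\,[x_k]_g=0}\big(\|[\nabla f(x_k)]_g\|-\lambda\big)_+^2 .
$$

Optimality of $\bar x$ gives $\|[\nabla f(\bar x)]_g\|\le\lambda$ for every $g$, so the last sum tends to zero. Now apply (4). $\blacksquare$
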